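# A DIRECT PROOF OF THE COLLINS–PORTNOY THEOREM ON MOMENT SPACES

Claude

*Autonomous unpublished manuscript*

Collins and Portnoy showed that if a function of $n$ continuous affine functionals on a compact convex subset of a Hausdorff locally convex space attains its maximum on the boundary of the moment space, then some mixture of at most $n$ extreme points is a maximizer. This note proves the theorem by a single exchange argument, without Minkowski's theorem, the Krein–Milman theorem, supporting hyperplanes or faces. A short proof is also given of their theorem identifying the extremal two-point mixtures on a twice differentiable space curve, under their convexity and sign conditions. The printed statement of this second theorem needs correction.

*Key words and phrases.* Moment spaces, extreme points, lexicographic order, two-point distributions.

**1. Introduction.** Many variational problems in statistics involve a point of a compact convex set $S$ only through its image under a continuous affine map $A:S\to R^n$. The main theorem of Collins and Portnoy ([3], Theorem 1) says that an optimum on the boundary of the moment space $A(S)$ is reached by mixing at most $n$ extreme points of $S$.

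Their proof is brief because it quotes two facts that contain the difficulty. The first is the theorem itself for $S\subset R^n$ and $A$ the identity. This rests on a supporting hyperplane, Carathéodory's theorem, and Minkowski's theorem, which is usually proved by induction on the dimension of faces. The second is that extreme points of $A(S)$ lift to extreme points of $S$, which rests on the Krein–Milman theorem. Another route takes an extreme point of a fibre of $A$ and applies the theorem of Dubins [4]. It gives $n+1$ points, and a further argument is needed to save one (compare [2]). Henrion, Kružík and Weis ([6], Proposition 3.2) recently shortened this route, but their proof still quotes the theorems of Minkowski and Carathéodory.

The proof in Section 2 quotes none of these results. Among the mixtures of at most $n$ points with the required moments, choose the most dispersed. If one of its points were not extreme, splitting it would increase the dispersion, and the surplus point could then be removed at no loss. Apart from compactness and linear algebra, the argument needs only the well-ordering principle and the fact that continuous linear functionals separate points.

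The individual devices are old. Measuring dispersion by integrals of squares comes from Choquet theory (Bishop and de Leeuw [1]; see also [8]). Successive maximization is a familiar way of producing one extreme point. The removal step is the one used to prove Carathéodory's theorem and to find basic solutions of linear programs. The simplification comes from combining them within the class of $n$-point mixtures, so that the supporting hyperplane, the induction on dimension and the lifting all disappear. I have not seen this combination elsewhere.

Section 3 recalls the application to M-estimators. Section 4 treats Theorem 4 of [3], which has the longest proof in that paper.

**2. The general theorem.**

*Notation.* We write $\mu(\varphi)$ for $\int\varphi\,d\mu$, and $\delta_s$ for the unit mass at $s$.

THEOREM 1. *Let $S$ be a compact convex set in a Hausdorff locally convex space, and let $A:S\to R^n$ be continuous and affine. Then each boundary point $y$ of $A(S)$ is the image of a convex combination of at most $n$ extreme points of $S$. In particular, if $T:R^n\to R$ attains its maximum over $A(S)$ at a boundary point, then such a combination maximizes $T\circ A$ over $S$.*

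PROOF. Call a finitely supported probability measure $\mu$ on $S$ a *representation* if $\mu(A)=y$. Well-order the continuous real linear functionals $\ell$. The *score* of a finitely supported signed measure $\nu$ is the family $(\nu(\ell^2))_\ell$, and two scores are compared at the first $\ell$ where they differ. This order is total, and it respects addition and multiplication by positive numbers.

*Choose.* The representations $\sum p_i\delta_{s_i}$ with at most $n$ atoms are parametrized by the compact set

$$\Big\{(p,s)\in[0,1]^n\times S^n:\ \sum p_i=1,\ \sum p_iA(s_i)=y\Big\},$$

which is nonempty because $A(S)$ is closed. For each $\ell$ in turn, among the points kept at all earlier stages, keep those that maximize the continuous function $\sum p_i\ell(s_i)^2$. Nested nonempty compact sets have nonempty intersection, so some point survives every stage. It gives a representation $\mu$ of highest score among those with at most $n$ atoms.

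*Split.* Suppose that an atom of $\mu$, of mass $p>0$, is not extreme. It is then the midpoint of two distinct points $u,v\in S$. Moving half its mass to each gives a representation $\mu'$ with

$$\mu'(\ell^2)-\mu(\ell^2)=\tfrac14\,p\,\ell(u-v)^2. \tag{2.1}$$

This is nonnegative for all $\ell$ and positive for some $\ell$. So $\mu'$ has a higher score than $\mu$, and must have exactly $n+1$ atoms.

*Remove.* The $n+1$ images of these atoms under $A$ are affinely dependent, since otherwise $y$ would be interior to an $n$-simplex contained in $A(S)$. Hence the atoms carry a signed measure $\nu\ne0$ with $\nu(1)=0$ and $\nu(A)=0$. Replacing $\nu$ by $-\nu$ if necessary, assume that its score is at least zero. Some mass of $\nu$ is negative, so there is a largest $t>0$ for which $\mu'+t\nu$ is a nonnegative measure. This measure is a representation with at most $n$ atoms, and its score is at least that of $\mu'$. That contradicts the choice of $\mu$.

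Thus every atom of $\mu=\sum p_i\delta_{s_i}$ is extreme, and $A(\sum p_is_i)=y$. □

REMARK 1. For an arbitrary $y\in A(S)$ the same proof gives $n+1$ extreme points, since any $n+2$ points of $R^n$ are affinely dependent. The function $T$ serves only to select $y$, so minima are covered as well. This recovers Remark 1 in Section 2 of [3].

REMARK 2. When $S\subset R^d$, the score may be replaced by the single number $\int|s|^2\,d\mu(s)$, and no well-ordering is needed. In general the transfinite step does the work that Zorn's lemma does in the Krein–Milman theorem. Indeed, for constant $A$, Theorem 1 says that a nonempty $S$ has an extreme point.

REMARK 3. The removal step alone gives Theorems 2 and 3 of [3], which are stated there without proof. In those theorems $S$ is convex, the convex hull of a set $E\subset S$ is dense in $S$, $A$ is affine, and $A(E)$ is compact. The function $T$ attains its maximum over the closed convex hull $K$ of $A(E)$ at a boundary point $y$.

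Repeated removal, ignoring scores, writes every point of the convex hull of $A(E)$ with at most $n+1$ terms. That hull is therefore compact and equals $K$. One more removal gives $y=A(s)$, with $s$ a convex combination of at most $n$ points of $E$. If $A(S)\subset K$, then $s$ maximizes $T\circ A$ over $S$. It also does so if $T\circ A$ is lower semicontinuous, since the set $\{T\circ A\le T(y)\}$ is then closed and dense in $S$.

**3. An application: The asymptotic variance of M-estimators.** The statistical conclusion of [3] follows at once. Let $\psi$ be continuously differentiable on $[-c,c]$. Let $\mathscr F$ be a nonempty, convex, vaguely compact class of subprobability measures on $[-c,c]$, with $F(\psi')>0$ for every $F\in\mathscr F$. The variance functional $F(\psi^2)/F(\psi')^2$ equals $T\circ A$, where

$$A(F)=\big(F(\psi'),F(\psi^2)\big),\qquad T(x,y)=y/x^2\quad(x>0).$$

Since $T$ is continuous and strictly increasing in $y$, it attains its maximum over $A(\mathscr F)$ on the boundary. By Theorem 1, some mixture of at most two extreme points of $\mathscr F$ has the largest variance.

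**4. Locating the extremal mixtures on a curve.** Theorem 4 of [3], motivated by work of Efron and Olshen [5], finds the highest and lowest points over a given $(x_0,y_0)$ in the convex hull of a curve $(x,f(x),g(x))$. The proof there differentiates along a family of chords, determines the sign of a fourfold integral, and then reduces three-point mixtures to two-point mixtures. The proof below integrates one pointwise inequality and does not use Theorem 1.

Bounding an integral by a touching function is Markov's classical method. For strict Tchebycheff systems the result is a case of the Markov–Krein theorem ([7]; [9], Proposition 2), and the case $f(x)=x^2$ is also treated in [10]. Here the touching function is written down explicitly, and none of that theory is needed. The statement corrects the printed one, as Remark 4 explains.

THEOREM 2. *Let $f$ and $g$ be continuous on $[a,b]$ and twice differentiable on $(a,b)$, with $f$ not affine, and put*

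$$V(u,v)=f''(v)g''(u)-f''(u)g''(v).$$

*Suppose there are signs $\sigma,\tau\in\{1,-1\}$ such that $\sigma f''\ge0$, and $\tau V(u,v)\ge0$ for $u\le v$. Let $(x_0,y_0)$ lie in the convex hull of the graph of $f$, and let $M$ be the set of probability measures $\mu$ on $[a,b]$ with mean $x_0$ and $\mu(f)=y_0$.*

*Then $M$ contains a measure $\mu_a$ carried by a pair $\{a,t\}$ and a measure $\mu_b$ carried by a pair $\{t',b\}$. These measures are unique if $f$ is strictly convex or strictly concave. Otherwise take $t$ as large and $t'$ as small as possible. If $\sigma=-\tau$, then*

$$\mu_a(g)\le\mu(g)\le\mu_b(g)\qquad\text{for all }\mu\in M. \tag{4.1}$$

*If $\sigma=\tau$, the inequalities are reversed.*

PROOF. By changing the signs of $f$ and $g$ as needed, assume that $f''\ge0$ and that $V(u,v)\le0$ for $u\le v$. Passing to $f(-x)$ and $-g(-x)$ preserves these conditions and exchanges the two bounds, so only $\mu_a$ need be considered. Translate so that $a=f(0)=g(0)=0$.

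On $(0,b)$ the graph of $f$ lies strictly below the chord joining its ends. If $(x_0,y_0)$ is on that chord, then $M$ consists of one measure, carried by $\{0,b\}$, and we are done. Otherwise $0<x_0<b$ and

$$f(x_0)/x_0\le y_0/x_0<f(b)/b.$$

The slope $f(x)/x$ is continuous and nondecreasing, and it is strictly increasing if $f$ is strictly convex. So $f(t)/t=y_0/x_0$ has a largest solution $t\in[x_0,b)$, which in the strict case is the only solution. This gives $\mu_a=(1-x_0/t)\delta_0+(x_0/t)\delta_t$.

Write $\varphi^*(x)=x\varphi'(x)-\varphi(x)$, so that $(\varphi^*)'=x\varphi''$ and $(\varphi/x)'=\varphi^*/x^2$. If $\varphi$ is convex on $[0,u]$ and $\varphi(0)=0$, then $\varphi^*(u)\ge0$, with equality only if $\varphi$ is linear on $[0,u]$. We claim that

$$f^*(v)g^*(u)-g^*(v)f^*(u)\le0,\qquad 0<u\le v<b. \tag{4.2}$$

(This is a form of the monotone l'Hôpital rule.) The left side vanishes at $v=u$. Its derivative in $v$ is $v\,k^*(u)$, where $k=f''(v)g-g''(v)f$. Since $k(0)=0$ and $k''=V(\cdot,v)\le0$ on $(0,v]$, we have $k^*(u)\le0$, which proves the claim.

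Now let $h=f^*(t)g-g^*(t)f$. By (4.2), $h^*\le0$ to the left of $t$ and $h^*\ge0$ to the right. Hence $h(x)/x$ is least at $t$, and

$$h(x)\ge x\,h(t)/t,\qquad 0\le x\le b, \tag{4.3}$$

with equality at $0$ and $t$. Integrating gives $\mu(h)\ge\mu_a(h)$ for every $\mu\in M$. Since $\mu(f)=\mu_a(f)$, this proves $\mu(g)\ge\mu_a(g)$ whenever $f^*(t)>0$.

In the remaining case $f$ is linear on $[0,t]$. Then $f(x)-xy_0/x_0$ vanishes on $[0,t]$ and is positive on $(t,b]$. Its $\mu$-integral is zero, so $\mu$ is carried by $[0,t]$. As $f$ is not affine, $f''(v)>0$ for some $v\ge t$. For $0<u<t$ we have $f''(v)g''(u)=V(u,v)\le0$, so $g$ is concave on $[0,t]$. Thus $g(x)\ge xg(t)/t$ there, and integration again gives $\mu(g)\ge\mu_a(g)$. □

COROLLARY. *Let $x,y,z$ be continuous on $[a,b]$ and twice differentiable on $(a,b)$, with $x'\ne0$ on $(a,b)$. Put*

$$F=x'y''-x''y',\qquad G=x'z''-x''z',\qquad W(s,t)=F(t)G(s)-F(s)G(t).$$

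*Suppose that $F\not\equiv0$ and that, for signs $\sigma$ and $\tau$, we have $\sigma x'F\ge0$, and $\tau W(s,t)\ge0$ for $s\le t$. Let $(x_0,y_0)$ lie in the convex hull of the plane curve $(x,y)$. Then the conclusions of Theorem 2 hold for $\mu(z)$, over the probability measures on $[a,b]$ with $\mu(x)=x_0$ and $\mu(y)=y_0$. The measures $\mu_a$ and $\mu_b$ are unique if $F$ has no zero.*

PROOF. Replacing $x$ by $-x$ changes neither $x'F$ nor $W$, so assume $x'>0$. Write $y=f(x)$ and $z=g(x)$. Then $f''(x)=F/(x')^3$ and $g''(x)=G/(x')^3$, whence $V(x(s),x(t))=W(s,t)/(x'(s)x'(t))^3$. Theorem 2 applies. □

The condition $x'\ne0$ is automatic when $x$ is monotone and $F$ has no zero, because $x''$, and hence $F$, would vanish at a zero of $x'$.

REMARK 4. Theorem 2 drops the assumptions in [3] that $f$ is monotone and that derivatives exist at the endpoints. It also makes three necessary changes.

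(i) Affine $f$ is excluded. For such $f$ we have $V\equiv0$ whatever $g$ is, and the conclusion fails.

(ii) Formulas (4.2) and (4.3) of [3] use the weight $(x_0-a)/(b-a)$ for both mixtures, which in general does not give the mean $x_0$. The correct weights are those used above and in (4.15) of [3].

(iii) The sign rule attached to (4.4) of [3] must be reversed. The rule in the corollary of [3] is right for decreasing $x$ and must be reversed for increasing $x$.

To see (ii) and (iii), take $f(x)=x^2$ and $g(x)=x^3$ on $[0,1]$, with $(x_0,y_0)=(\frac12,\frac13)$. Formula (4.2) of [3] would require $X_1^2=-\frac13$. The correct measures are

$$\mu_a=\tfrac14\delta_0+\tfrac34\delta_{2/3},\qquad \mu_b=\tfrac34\delta_{1/3}+\tfrac14\delta_1,$$

with third moments $\frac29$ and $\frac5{18}$. For $u\le v$, the sign of $V(u,v)=12(u-v)$ is opposite to that of $f''$, so the printed rule would make the smaller value the maximum. The numerical bounds on Laplace transforms at the end of [3] agree with Theorem 2 and are unaffected.

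## REFERENCES

[1] BISHOP, E. and DE LEEUW, K. (1959). The representations of linear functionals by measures on sets of extreme points. *Ann. Inst. Fourier* **9** 305–331.

[2] BOYER, C., CHAMBOLLE, A., DE CASTRO, Y., DUVAL, V., DE GOURNAY, F. and WEISS, P. (2019). On representer theorems and convex regularization. *SIAM J. Optim.* **29** 1260–1281.

[3] COLLINS, J. R. and PORTNOY, S. L. (1981). Maximizing the variance of M-estimators using the generalized method of moment spaces. *Ann. Statist.* **9** 567–577.

[4] DUBINS, L. E. (1962). On extreme points of convex sets. *J. Math. Anal. Appl.* **5** 237–244.

[5] EFRON, B. and OLSHEN, R. A. (1978). How broad is the class of normal scale mixtures? *Ann. Statist.* **6** 1159–1164.

[6] HENRION, D., KRUŽÍK, M. and WEIS, S. (2026). Extreme points and faces in the moment problem. arXiv:2606.21391.

[7] KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.

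[8] PHELPS, R. R. (1966). *Lectures on Choquet's Theorem.* Van Nostrand, Princeton.

[9] PINELIS, I. (2011). Tchebycheff systems and extremal problems for generalized moments: a brief survey. arXiv:1107.3493.

[10] TIMPANARO, A. M. (2021). A convex analysis approach to tight expectation inequalities. arXiv:2102.12352.
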